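# Exact Minimization of a Convex plus a Piecewise Linear Function by Bundle-Type Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $g+f$, where $f$ is convex, piecewise linear and given by an oracle. The function $g$ is closed, convex and supercoercive; for instance, it may be any closed proper convex function with bounded domain. As in composite bundle methods, subproblems involving $g$ are solved exactly. Fersztand and Sun give an iteration bound of order $\epsilon^{-8/9}$, up to logarithms, for smooth $g$. Their constants are polynomial in the ratio $D/\gamma$ of the diameter to the pyramidal width of the pieces of $f$. We show that the dependence on both $\epsilon$ and $g$ can be removed.

First, given bounds on $D$ and $\gamma$, an exact minimizer can be found with $O(n^3\log(2D/\gamma))$ oracle calls, using models of exponential size. The logarithm is necessary for deterministic methods. Second, if $f$ is the Lovász extension of a real-valued submodular function, then $O(n^{11}\log n)$ iterations suffice, with no condition number of any kind. Each subproblem minimizes $g$ plus a linear term and a weighted total variation term. All other work takes polynomially many evaluations and real arithmetic operations, including square roots. Thus exact convex minimization over a base polytope reduces to polynomially many convex problems over boxes.

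**Key words.** bundle method, Frank–Wolfe method, finite termination, pyramidal width, submodular function

**MSC codes.** 90C25, 90C27, 90C60

## 1. Introduction

### 1.1. Problem statement

We consider

$$
h^*=\min_{x\in\mathbb R^n}\ h(x):=g(x)+f(x),\qquad f(x)=\max_{(v,b)\in\mathcal V}\{v^\top x+b\}, \tag{1.1}
$$

where $\mathcal V\subset\mathbb R^{n+1}$ is finite and unknown. An oracle call at $x$ returns a maximizing pair $(v,b)$. The function $g$ is known.

**Assumption 1.1.** The function $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is closed, proper and convex, and $g(x)/\|x\|\to\infty$ as $\|x\|\to\infty$.

This assumption is in force throughout. The growth condition only ensures that subproblems have solutions. It can be enforced by restricting $g$ to a ball known to contain a minimizer, and the radius will not enter any bound.

An iteration of a composite bundle method minimizes $g$ plus a model of $f$, and then calls the oracle. Fersztand and Sun [13] analyze such a method, MPB-FA, through its duality with the fully corrective Frank–Wolfe method (FCFW). They improve the dependence on $\epsilon$ by admitting geometric constants, and they point out that these constants can be arbitrarily large.

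We ask how far this exchange can go. Kelley's method is exact after $|\mathcal V|+1$ iterations, but $|\mathcal V|$ can be exponential in $n$. General cutting-plane methods are polynomial in $n$, but their iteration counts grow with $\log(1/\epsilon)$. Can a method be both exact and polynomial, uniformly in $g$?

The usual route to exactness rounds a sufficiently accurate solution. That route is unavailable here. If $g$ is arbitrarily ill-conditioned, no accuracy fixed in advance identifies the active pieces.

### 1.2. Related work

**Kelley's method and Frank–Wolfe.** Bach [2] describes the duality between Kelley's method and FCFW, with the Lovász extension as the main example. Zhou, Gupta and Udell [24] prove linear convergence in that setting for smooth, strongly convex $g$. Their rate rests on the pyramidal width [19]. The paper [13] extends this to general piecewise linear $f$, and uses proximal steps to dispense with strong convexity.

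**The proximal bundle method.** Díaz and Grimmer [11] give rates under a range of smoothness and growth conditions. Lin and Zhang [20] obtain linear convergence for piecewise smooth objectives with quadratic growth. Their global bound is proportional to a bundle size at least as large as the number of pieces. These results concern approximate solutions.

**Exact solutions from an oracle.** For linear objectives, exact polynomial algorithms are due to Grötschel, Lovász and Schrijver [17] and Frank and Tardos [14]. Dadush, Végh and Zambelli [9] treat real data with $O(n^2\log(n/\delta))$ separation calls, where $\delta$ is a condition number of the constraints. Clarkson's reweighting algorithm [6] extends to general convex objectives, but it samples from an explicit list of constraints. The same access is available in the related communication protocols for convex set disjointness [5].

**Convex minimization over base polytopes.** For *separable* convex objectives, the decomposition algorithms of Fujishige and of Groenevelt [15, 16] are exact. They use $O(n)$ submodular minimizations and simple convex subproblems. Axiotis et al. [1] use graph approximations of submodular functions to refine approximate solutions of separable problems. We know of no earlier exact bound, polynomial in $n$ alone, for general nonseparable objectives.

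### 1.3. Contributions

Both upper bounds are deterministic. Both use Assumption 1.1 and exact subproblem solutions.

1. For general $f$, with known bounds on $D$ and $\gamma$, we find an exact minimizer in $O(n^3\log(2D/\gamma))$ iterations (Theorem 2.3). This bounds oracle calls and subproblems, not running time. The dependence on $D/\gamma$ is optimal for deterministic methods (Proposition 4.1).

2. For the Lovász extension of any real-valued submodular function, we find an exact minimizer in $O(n^{11}\log n)$ iterations (Theorem 3.1). The models have $O(n^2)$ terms, and the work outside the subproblems is polynomial in $n$ in the real model with square roots. This is our main result.

3. As a consequence, in the same model, linear optimization over a nonempty intersection of $k$ base polytopes takes a number of operations and evaluations polynomial in $n$ and $k$ (Corollary 3.8).

### 1.4. Notation and background

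We write $\|\cdot\|$ for the Euclidean norm, $t_+=\max\{t,0\}$, and $\sigma_K(x)=\max_{w\in K}w^\top x$.

Let $K$ be nonempty, compact and convex. Then $g+\sigma_K$ has a minimizer. Since $\sigma_K$ is finite, the subdifferential sum rule gives a point $w\in K$ with

$$
g(x)+w^\top x\ \ge\ \min\,(g+\sigma_K)\qquad\text{for all }x. \tag{1.2}
$$

We call such a point a *dual solution*. The dual solutions are the minimizers of $g^*(-w)$ over $K$.

**1.4.1. Pyramidal width.** Suppose $|\mathcal V|\ge2$. By Peña and Rodríguez [21], the pyramidal width of $\mathcal V$ equals

$$
\min_{\mathcal F}\ \operatorname{dist}\bigl(\mathcal F,\operatorname{conv}(\mathcal V\setminus\mathcal F)\bigr), \tag{1.3}
$$

where $\mathcal F$ ranges over the nonempty proper faces of $\operatorname{conv}\mathcal V$. We let $\gamma>0$ be a lower bound on this quantity and $D$ an upper bound on the diameter of $\mathcal V$.

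**1.4.2. Submodular functions.** Let $F$ be a real-valued submodular function on subsets of $[n]=\{1,\dots,n\}$, with $F(\emptyset)=0$. Write $w(A)=\sum_{i\in A}w_i$. The base polytope is

$$
B(F)=\{w:\ w(A)\le F(A)\text{ for all }A,\ \ w([n])=F([n])\}.
$$

Its support function is the Lovász extension of $F$. We use three standard facts [15, 18].

- Every ordering of $[n]$ determines a *greedy vertex* $q\in B(F)$, with $q(A)=F(A)$ on all prefixes $A$.
- The Lovász extension can be evaluated by sorting and $n$ evaluations of $F$.
- A submodular function can be minimized with polynomially many evaluations and arithmetic operations.

**1.4.3. Shallow cuts.** For $N\ge2$ and $M\succ0$, let $\mathcal E(z,M)=\{z'\in\mathbb R^N:(z'-z)^\top M^{-1}(z'-z)\le1\}$ and $\|a\|_M=\sqrt{a^\top Ma}$. For $a\ne0$, the operation $\mathrm{Cut}(a)$ sets $v=Ma/\|a\|_M$ and

$$
z\leftarrow z-\frac{v}{2(N+1)},\qquad
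M\leftarrow\frac{4N^2-1}{4N^2-4}\Bigl(M-\frac{2N}{(N+1)(2N-1)}vv^\top\Bigr).
$$

This is the ellipsoid update of depth $-1/(2N)$ [4, 17]. It multiplies the volume by at most $e^{-1/(8N)}$. It retains every point $z'$ of the old ellipsoid that satisfies, for the old $z$ and $M$,

$$
a^\top(z'-z)\le\frac{\|a\|_M}{2N}. \tag{1.4}
$$

## 2. Exact minimization for general piecewise linear functions

### 2.1. Homogenization and a gap lemma

Put $d=n+1$. One oracle call gives some $p_0\in\mathcal V$. Replace $\mathcal V$ by $\mathcal V-p_0$. Replace $g$ by the function on $\mathbb R^d$ that equals $g(x)+p_0^\top y$ at $y=(x,1)$ and is $+\infty$ elsewhere. The problem becomes

$$
\min_y\ h(y)=g(y)+\sigma_P(y),\qquad P=\operatorname{conv}\mathcal V .
$$

Now $0\in\mathcal V$, and $\|p\|\le D$ on $P$. Fix a minimizer $y^*$.

Call a unit vector $u$ *gapped* if $\sigma_P(u)-u^\top p\in\{0\}\cup[\gamma,\infty)$ for all $p\in\mathcal V$. The first part of the next proof is the known comparison of the pyramidal width with the vertex–facet distance [3, 22].

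**Lemma 2.1.** There are at most $d$ gapped vectors $u_i$, and numbers $\mu_i\ge0$, such that $y^*=\sum_i\mu_iu_i$ and $\sigma_P(y^*)=\sum_i\mu_i\sigma_P(u_i)$.

*Proof.* Let $L=\operatorname{span}\mathcal V$. We first show that the outer unit normal $u\in L$ of a facet $\mathcal F$ is gapped.

Take $p\in\mathcal V\setminus\mathcal F$ and put $\delta=\sigma_P(u)-u^\top p$. Write $p+\delta u=\sum_j\lambda_ja_j$ as an affine combination of the points of $\mathcal V\cap\mathcal F$, with $\sum_j|\lambda_j|$ minimal. Linear programming duality gives an affine function $\phi$ with $|\phi(a_j)|\le1$, and with $\phi(a_j)=\operatorname{sign}\lambda_j$ whenever $\lambda_j\ne0$.

The set $\mathcal F'=\{a\in\mathcal F:\phi(a)=1\}$ is a nonempty proper face of $P$. With $\Lambda=\sum_j(\lambda_j)_+=1+\sum_j(-\lambda_j)_+$, we have

$$
\frac{p+\delta u+\sum_j(-\lambda_j)_+a_j}{\Lambda}\in\mathcal F',\qquad
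\frac{p+\sum_j(-\lambda_j)_+a_j}{\Lambda}\in\operatorname{conv}(\mathcal V\setminus\mathcal F').
$$

By (1.3), $\gamma\le\delta/\Lambda\le\delta$.

Next, let $p$ be a vertex maximizing $p^\top y^*$. By Carathéodory's theorem, the projection of $y^*$ onto $L$ is a nonnegative combination of at most $\dim L$ facet normals at $p$. If the remaining component is nonzero, it is a multiple of one unit vector in $L^\perp$, which is trivially gapped. All these vectors are maximized over $P$ at $p$, which gives the second identity. ∎

### 2.2. The algorithm

The method keeps weighted guesses for the pairs $(u_i,\sigma_P(u_i))$. It combines Clarkson's doubling of weights [6] with a halving rule for guesses that the oracle contradicts.

Take a $\gamma/(8D)$-net of the unit sphere with at most $(1+16D/\gamma)^d$ points. A *candidate* $\theta$ consists of a net point $\hat u$ and an integer $0\le j\le4D/\gamma$. It starts with weight $1$ and with the convex set

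$$
X_\theta=\bigl\{(u,t):\ \|u-\hat u\|\le\gamma/(8D),\ \ j\gamma/4\le t\le(j+1)\gamma/4\bigr\}.
$$

There are at most $(1+16D/\gamma)^{d+1}$ candidates. A vector $p$ *hits* $\theta$ if $u^\top p>t$ for some $(u,t)\in X_\theta$. Let $\Omega(p)$ be the fraction of the current total weight that $p$ hits, and put $\alpha=1/(2d(d+1))$.

> **Algorithm 1.** Repeat the following steps $T=\lfloor4d(d+1)^2\ln(2+32D/\gamma)\rfloor+1$ times, and return the iterate $y$ with the least value of $h$.
>
> 1. Set $Q=\operatorname{conv}\{p:\|p\|\le D,\ \Omega(p)\le\alpha\}$.
> 2. Compute a minimizer $y$ of $g+\sigma_Q$ and a dual solution $w\in Q$.
> 3. Call the oracle at $y$ to obtain $p\in\mathcal V$.
> 4. *Null step*, if $\Omega(p)>\alpha$: for every $\theta$ hit by $p$, halve its weight and intersect $X_\theta$ with $\{(u,t):u^\top p=t\}$.
> 5. *Serious step*, otherwise: double the weight of every $\theta$ hit by $w$.

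The set $Q$ contains $0$, which hits no candidate. It is compact because $\{p:\Omega(p)\le\alpha\}$ is a finite union of closed sets.

### 2.3. Iteration complexity

For each $u_i$ in Lemma 2.1, fix a candidate $\theta_i$ whose initial set contains $(u_i,\sigma_P(u_i))$.

**Lemma 2.2.** The point $(u_i,\sigma_P(u_i))$ always remains in $X_{\theta_i}$. The weight of $\theta_i$ is halved at most $d+1$ times.

*Proof.* Suppose $p\in\mathcal V$ hits $\theta_i$. The function $u^\top p-t$ varies by at most $\gamma/2$ on $X_{\theta_i}$ and is positive somewhere on it. Hence $\sigma_P(u_i)-u_i^\top p<\gamma/2$. Since $u_i$ is gapped, this difference is zero, so the point survives the intersection.

The hyperplane does not contain $X_{\theta_i}$, so the dimension of $X_{\theta_i}$ drops. This dimension starts at $d+1$ and stays nonnegative. ∎

**Theorem 2.3.** Under Assumption 1.1, and given $D$ and $\gamma$, Algorithm 1 returns an exact minimizer of (1.1). It uses $O(n^3\log(2D/\gamma))$ oracle calls and subproblems.

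*Proof.* Suppose no iterate is optimal. At a serious step, $p\in Q$. By (1.2),

$$
h(y^*)<h(y)=g(y)+p^\top y\le g(y)+\sigma_Q(y)\le g(y^*)+w^\top y^*.
$$

Thus $w^\top y^*>\sigma_P(y^*)$. By Lemma 2.1, $w^\top u_i>\sigma_P(u_i)$ for some $i$. By Lemma 2.2, $w$ hits $\theta_i$. After $T_s$ serious steps and $T_n$ null steps, some $\theta_i$ therefore has weight at least $2^{T_s/d-d-1}$.

We now bound the total weight. The point $w$ is a convex combination of at most $d+1$ points with $\Omega\le\alpha$. Any candidate hit by $w$ is hit by one of them, so $\Omega(w)\le1/(2d)$. Hence a serious step multiplies the total weight by at most $1+1/(2d)$. A null step multiplies it by at most $1-\alpha/2$. It follows that

$$
2^{T_s/d-d-1}\le(1+16D/\gamma)^{d+1}\exp\Bigl(\frac{T_s}{2d}-\frac{\alpha T_n}{2}\Bigr).
$$

Since $(\ln2-\frac12)/d\ge\alpha/2$, this gives $\frac\alpha2(T_s+T_n)\le(d+1)\ln(2+32D/\gamma)$. That contradicts the choice of $T$. ∎

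## 3. Lovász extensions: removing the geometric constant

Algorithm 1 has exponentially many candidates. Moreover, $D/\gamma$ is unbounded over base polytopes of a fixed dimension, since the values of $F$ can lie on widely separated scales. This section overcomes both difficulties. We assume $n\ge2$, as $f$ is linear for $n=1$.

**Theorem 3.1.** Let $f$ be the Lovász extension of a real-valued submodular function $F$ given by an evaluation oracle, and let $g$ satisfy Assumption 1.1. Algorithm 2 returns an exact minimizer of $g+f$ in $O(n^{11}\log n)$ iterations. Each iteration solves at most one subproblem

$$
\min_x\ g(x)+w^\top x+\sum_{i\ne j}r_{ij}(x_i-x_j)_+,\qquad r\ge0. \tag{3.1}
$$

All other work takes a number of evaluations of $F$, comparisons and real arithmetic operations, including square roots, that is polynomial in $n$.

### 3.1. Key ideas of the analysis

Write $P=B(F)$. Fix, for the analysis only, one dual solution $w^*\in P$ of $\min(g+\sigma_P)$.

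The method works around a vertex $q$ of $P$, called the *anchor*. It represents $w^*-q$ as a flow and searches for this flow with the ellipsoid method. At the current center it builds a small box of flows and solves (3.1) for that box. Since the whole box has been optimized exactly, the resulting cut preserves a cube of fixed size next to the unknown flow, whatever $g$ is. This bounds the number of null steps.

The box must be mapped into $P$, and the constraints of $P$ mix very different scales. We give each arc one copy for every relevant scale. This lets us replace a violated constraint by a valid inequality with bounded coefficients.

A run of null steps ends either at a minimizer or with a set whose slack at $w^*$ is much smaller than its slack at $q$. In the second case a serious step changes the anchor. We show that each serious step splits a strong component in one of at most $n(n-1)$ digraphs. This counting is in the spirit of the crossover events of Vavasis and Ye [23] and the arc fixing of Iwata, Fleischer and Fujishige [18].

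### 3.2. A flow description of the base polytope

Let $E$ be the set of all $m=n(n-1)$ arcs on $[n]$. For $e=(i,j)$, let $\chi_e$ have entry $1$ at $i$, entry $-1$ at $j$, and zeros elsewhere. Let $\delta^+A$ and $\delta^-A$ be the sets of arcs leaving and entering $A$. For $w\in P$, define the slacks and exchange capacities

$$
s_w(A)=F(A)-w(A),\qquad \beta_e(w)=\min\{s_w(A):e\in\delta^+A\}.
$$

The following approximation by a directed cut function is known [10, 1]. We include its short proof.

**Lemma 3.2.** For $q\in P$ and $\emptyset\ne A\subsetneq[n]$,

$$
\max_{e\in\delta^+A}\beta_e(q)\le s_q(A)\le\sum_{e\in\delta^+A}\beta_e(q). \tag{3.2}
$$

Every $w\in P$ can be written as $w=q+\sum_e\varphi_e\chi_e$ with $0\le\varphi_e\le\beta_e(q)$.

*Proof.* The left inequality holds by definition. For the right one, let $A_{ij}$ attain $\beta_{(i,j)}(q)$. Then $A=\bigcup_{i\in A}\bigcap_{j\notin A}A_{ij}$. The function $s_q$ is nonnegative and submodular, so it is subadditive under both unions and intersections. This proves (3.2).

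For $w\in P$, we have $(w-q)([n])=0$ and $(w-q)(A)\le s_q(A)\le\sum_{e\in\delta^+A}\beta_e(q)$. By the max-flow min-cut theorem, these conditions give a flow within the capacities whose net outflow is $w-q$. ∎

Fix an anchor $q$. Write $s=s_q$, $\beta=\beta(q)$, $s^*=s_{w^*}$ and $\beta^*=\beta(w^*)$. We use $N=m^2$ variables, indexed by $k=(e,e')\in E\times E$. Regard $k$ as a *copy* of the arc $e$, and set

$$
c_k=\min\{\beta_e,\ m\beta_{e'}\},\qquad \chi_k=\chi_e,\qquad W(z)=q+\sum_kc_kz_k\chi_k .
$$

Choose a flow $\varphi^*$ for $w^*$ as in Lemma 3.2. Distribute $\varphi_e^*$ among the copies of $e$ by filling them in nondecreasing order of capacity. This is possible because $c_{(e,e)}=\beta_e$. Let $z_k^*$ be the fraction of copy $k$ that is used, with $z_k^*=0$ if $c_k=0$. Then $z^*\in[0,1]^N$ and $W(z^*)=w^*$. For two copies $k,l$ of the same arc,

$$
z_k^*>0\ \text{ and }\ 0<c_l<c_k\quad\Longrightarrow\quad z_l^*=1. \tag{3.3}
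$$

Let $S$ be a set with $s(S)>0$, and put $b=\max_{e\in\delta^+S}\beta_e$. By (3.2), $0<b\le s(S)$. For $k=(e,e')$, define

$$
\lambda_k^S=\begin{cases}
c_k/s(S)&\text{if }e\in\delta^+S,\\
-c_k/s(S)&\text{if }e\in\delta^-S\text{ and }c_k\le mb,\\
0&\text{otherwise.}
\end{cases}
$$

This is the normalized constraint of $S$, with the large entering copies omitted. In particular,

$$
(\lambda^S)^\top z\ \ge\ \frac{(W(z)-q)(S)}{s(S)}\qquad\text{for all }z\ge0. \tag{3.4}
$$

The next lemma shows that the strengthened constraint still holds at $z^*$.

**Lemma 3.3 (Truncated constraints).** All entries of $\lambda^S$ lie in $[-m,1]$. Moreover, either $(\lambda^S)^\top z^*\le0$ or

$$
(\lambda^S)^\top z^*=1-\frac{s^*(S)}{s(S)}. \tag{3.5}
$$

In both cases $(\lambda^S)^\top z^*\le1$.

*Proof.* The bounds on the entries follow from $b\le s(S)$. If no omitted entering copy is used by $z^*$, then (3.4) is an equality at $z^*$, which is (3.5).

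Otherwise, some $e\in\delta^-S$ has a used copy of capacity greater than $mb$. Then $\beta_e>mb$. Choose $e'\in\delta^+S$ with $\beta_{e'}=b$. The copy $(e,e')$ has capacity exactly $mb$, so it is not omitted, and it is full by (3.3). It contributes $-mb/s(S)$. The leaving arcs contribute $\sum_{e\in\delta^+S}\varphi_e^*/s(S)\le mb/s(S)$ in total. Hence $(\lambda^S)^\top z^*\le0$. ∎

### 3.3. The algorithm

The method maintains upper bounds $U_e\in[0,\infty]$ on the unknown numbers $\beta_e^*$. For $t\in[0,\infty]$, let $G_t$ be the digraph on $[n]$ with arcs $\{e:U_e>t\}$. Below, *component* always means strongly connected component.

An ordering of $[n]$ is *compatible* with $U$ if two conditions hold for every $t$:

- each component of $G_t$ is an interval of the ordering;
- no arc of $G_t$ goes from a component to a later one.

Such an ordering can be computed in polynomial time. Start with the components of $G_0$ in reverse topological order, and increase $t$ through the values of $U$. Whenever a component splits, order its parts in the same way within its interval.

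Set

$$
\tau=\frac1{nm+1},\qquad\kappa=\frac{\tau}{2N+1},\qquad\eta=\frac{\kappa}{m+2},\qquad\rho=\frac\eta N .
$$

> **Algorithm 2.** Start with $U_e=\infty$ for all $e$.
>
> **Anchor.** Let $q$ be the greedy vertex of an ordering compatible with $U$. Compute $\beta$ and $c$. Set $z=0$ and $M=4NI$. Then repeat the following iteration.
>
> 1. If some $z_k<0$, apply $\mathrm{Cut}$ to the negative of the $k$-th unit vector, and end the iteration.
>
> 2. Put $\underline z_k=(z_k-\rho)_+$. Minimize the submodular function
> $$A\mapsto(1-\eta)s(A)-(W(\underline z)-q)(A).$$
> If its minimum is nonnegative, go to Step 3. Otherwise let $S$ be a minimizer.
>    - (a) If $\|\lambda^S\|_M\ge2N\kappa$, apply $\mathrm{Cut}(\lambda^S)$ and end the iteration.
>    - (b) If not, take a *serious step*: set $U_e\leftarrow\min\{U_e,\tau s(S)\}$ for all $e\in\delta^+S$, and return to **Anchor**.
>
> 3. Let $K=\{W(z'):\underline z\le z'\le z\}$, and compute any minimizer $x$ of $g+\sigma_K$. If $f(x)=\sigma_K(x)$, **return** $x$.
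>
> 4. Put $a_k=c_k\chi_k^\top x$. Let $\tilde a_k=a_k$ if $a_k>0$ or $z_k>\rho$, and $\tilde a_k=0$ otherwise. Apply $\mathrm{Cut}(-\tilde a)$.

An iteration that applies $\mathrm{Cut}$ is a *null step*.

A set $S$ of negative value in Step 2 has $s(S)>0$, so $\lambda^S$ is defined. Indeed, if $s(S)=0$, then all copies leaving $S$ have capacity zero, and so $(W(\underline z)-q)(S)\le0$.

The subproblem in Step 3 has the form (3.1), with $w=W(\underline z)$ and

$$
r_e=\sum_{e'}c_{(e,e')}\bigl(z_{(e,e')}-\underline z_{(e,e')}\bigr).
$$

**Lemma 3.4 (The subproblem).** In Step 3 we have $K\subseteq P$ and $(w^*)^\top x\ge\sigma_K(x)$. If $f(x)=\sigma_K(x)$, then $x$ minimizes $g+f$. Otherwise $\tilde a\ne0$.

*Proof.* Every copy leaving a set $A$ has capacity at most $s(A)$. For $\underline z\le z'\le z$, the test in Step 2 therefore gives

$$
(W(z')-q)(A)\le(W(\underline z)-q)(A)+\rho Ns(A)\le s(A).
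$$

Also $W(z')([n])=F([n])$. Thus $K\subseteq P$, and (1.2) yields

$$
g(x)+\sigma_K(x)\le h^*\le g(x)+(w^*)^\top x .
$$

This proves $(w^*)^\top x\ge\sigma_K(x)$ and justifies the stopping test.

Finally, suppose $\tilde a=0$. Then $a\le0$, and $\underline z_k=0$ whenever $a_k<0$. Hence $\sigma_K(x)=q^\top x$. The copies $(e,e)$ show that $\beta_e\chi_e^\top x\le0$ for every $e$. By Lemma 3.2, $f(x)=q^\top x$ as well, so the stopping test holds. ∎

### 3.4. Number of null steps

**Lemma 3.5.** For each anchor, there are at most $8N^2\ln(4\sqrt N/\rho)$ null steps. If a serious step is then taken with the set $S$, it satisfies

$$
s^*(S)<\tau\,s(S). \tag{3.6}
$$

*Proof.* We show that the cube $Z=z^*+[0,\rho]^N$ stays in $\mathcal E(z,M)$. This holds initially because $Z\subseteq[0,2]^N$. We check (1.4) for every $z'\in Z$ and each kind of cut.

*Step 1.* Here $z_k-z_k'<0$, since $z'\ge0$.

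*Step 2(a).* Write $\lambda=\lambda^S$. By (3.4), $\lambda^\top\underline z>1-\eta$. We have $0\le z_k-\underline z_k\le\rho$ and $\lambda_k\ge-m$, so

$$
\lambda^\top z>1-(m+1)\eta. \tag{3.7}
$$

By Lemma 3.3, $\lambda^\top z'\le\lambda^\top z^*+\rho N\le1+\eta$. Therefore

$$
\lambda^\top(z'-z)\le(m+2)\eta=\kappa\le\frac{\|\lambda\|_M}{2N}.
$$

*Step 4.* We have $\tilde a\ge a$ and $z^*\ge0$. By Lemma 3.4,

$$
\tilde a^\top z^*\ \ge\ a^\top z^*\ \ge\ \sigma_K(x)-q^\top x
=\sum_{a_k>0}a_kz_k+\sum_{a_k<0}a_k\underline z_k
=\tilde a^\top z+\rho\sum_{\tilde a_k<0}|\tilde a_k| .
$$

Since $\tilde a^\top(z'-z^*)\ge-\rho\sum_{\tilde a_k<0}|\tilde a_k|$, we obtain $-\tilde a^\top(z'-z)\le0$.

Thus the ellipsoid always has volume at least $\rho^N$. Its initial volume is at most $(4\sqrt N)^N$, and each null step multiplies it by at most $e^{-1/(8N)}$. This proves the first claim.

At a serious step, $\|\lambda\|_M<2N\kappa$ and $z^*\in\mathcal E(z,M)$. Inequality (3.7) still holds, so

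$$
\lambda^\top z^*\ge\lambda^\top z-\|\lambda\|_M>1-(2N+1)\kappa=1-\tau>0 .
$$

Hence (3.5) applies, and it gives (3.6). ∎

For $e\in\delta^+S$, we have $\beta_e^*\le s^*(S)<\tau s(S)$. Serious steps therefore preserve the invariant

$$
\beta_e^*\le U_e\qquad\text{for all }e. \tag{3.8}
$$

### 3.5. Number of serious steps

For $t\in[0,\infty]$, define

$$
\theta(t)=\max\{\beta_e^*:U_e\le t\},
$$

with $\theta(t)=0$ if there is no such arc. By (3.8), $\theta(t)\le t$.

The next lemma bounds the error of the anchor in terms of $\theta(t)$. This number may be far smaller than the known bound $t$, so one change of anchor can pass over an arbitrarily long range of scales.

**Lemma 3.6 (Accuracy of the anchor).** If $S$ is a union of components of $G_t$, then $|(w^*-q)(S)|\le nm\,\theta(t)$.

*Proof.* Let $A$ be a prefix of the compatible ordering that is a union of components of $G_t$. No arc of $G_t$ leaves $A$, so $U_e\le t$ for all $e\in\delta^+A$. Since $q(A)=F(A)$, inequality (3.2) at $w^*$ gives

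$$
0\le(q-w^*)(A)=s^*(A)\le m\,\theta(t).
$$

This also holds for $A=\emptyset$ and $A=[n]$. Each component $C$ is the difference of two such prefixes, so $|(q-w^*)(C)|\le m\,\theta(t)$. There are at most $n$ components. ∎

**Lemma 3.7.** Algorithm 2 takes at most $m(n-1)$ serious steps.

*Proof.* For each distinct positive value $\vartheta$ among the numbers $\beta_e^*$, let $H_\vartheta$ be the digraph with arcs $\{e:U_e\ge\vartheta\}$. There are at most $m$ such values, and they are fixed throughout the run. The digraphs only lose arcs, so their components can only split. We show that every serious step splits a component in at least one of them.

Consider a serious step with the set $S$, before $U$ is updated. Put $\mathcal T=\{0\}\cup\{U_e:e\in E\}$. Let $t$ be the least element of $\mathcal T$ for which $S$ is a union of components of $G_t$. It exists because $G_{\max\mathcal T}$ has no arcs. Put $\vartheta=\theta(t)$. By (3.6) and Lemma 3.6,

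$$
0<(1-\tau)s(S)<s(S)-s^*(S)=(w^*-q)(S)\le nm\,\vartheta .
$$

So $\vartheta$ is one of the positive values above. Since $1-\tau=nm\tau$, we also have

$$
\tau s(S)<\vartheta. \tag{3.9}
$$

Let $t'$ be the largest element of $\mathcal T$ below $\vartheta$. Before the update, $H_\vartheta=G_{t'}$ and $t'<\vartheta\le t$. By the minimality of $t$, some component of $H_\vartheta$ meets both $S$ and its complement.

After the update, (3.9) shows that no arc of $H_\vartheta$ leaves $S$. That component has therefore split. The number of components of each digraph can increase at most $n-1$ times, which proves the bound. ∎

### 3.6. Proof of the main theorem

*Proof of Theorem 3.1.* By Lemma 3.7, at most $m(n-1)+1=O(n^3)$ anchors are used. We have $N\le n^4$ and $\ln(1/\rho)=O(\log n)$. By Lemma 3.5, each anchor accounts for $O(n^8\log n)$ iterations. The algorithm therefore returns within $O(n^{11}\log n)$ iterations, and its output is optimal by Lemma 3.4.

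Setting up an anchor requires a compatible ordering, its greedy vertex, and $m$ submodular minimizations to compute $\beta$. Apart from (3.1), an iteration requires at most one submodular minimization, one evaluation of $f$, and $O(N^2)$ further operations. ∎

### 3.7. Consequences

**The dual problem.** At termination, $K\subseteq P$ and $\min(g+\sigma_K)=h^*$. Any dual solution of the last subproblem is therefore a dual solution of the original problem.

In particular, let $G:\mathbb R^n\to\mathbb R$ be any convex function. Then $g=G^*(-\,\cdot)$ satisfies Assumption 1.1, and Theorem 3.1 minimizes $G$ exactly over $B(F)$. It uses $O(n^{11}\log n)$ exact primal–dual solutions of problems of the form

$$
\min_{0\le\varphi\le r}\ G\Bigl(w+\sum_e\varphi_e\chi_e\Bigr).
$$

**Sums and affine maps.** The theorem also covers $f(x)=\sum_i f_i(A_ix+b_i)$, where each $f_i$ is a Lovász extension and $A_i,b_i$ are known real data. Apply it to the direct sum of the submodular functions and to

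$$
\bar g(y)=\min\{g(x):A_ix+b_i=y_i\text{ for all }i\},
$$

which satisfies Assumption 1.1. In the bounds, $n$ becomes the total size of the ground sets.

In the next application, the subproblems themselves take polynomially many operations.

**Corollary 3.8.** Let $F_1,\dots,F_k$ be real-valued submodular functions on $[n]$, given by evaluation oracles, whose base polytopes have a common point. For any $p\in\mathbb R^n$, a maximizer of $p^\top w$ over $\bigcap_iB(F_i)$ can be found with $\mathrm{poly}(n,k)$ evaluations and operations in the model of Theorem 3.1.

*Proof.* Let $f_i$ be the Lovász extension of $F_i$, and put $f(x_1,\dots,x_k)=\sum_if_i(x_i)$. Let $g$ be the indicator function of

$$
\Bigl\{x:\ \sum_ix_i=p,\ \ \|x\|_\infty\le1+n\cdot n!\,\|p\|_\infty\Bigr\}.
$$

Every feasible $x$ satisfies $f(x)\ge p^\top w$ for all $w\in\bigcap_iB(F_i)$.

The dual of the given linear program has an optimal solution $p=\sum_{i,A}y_{i,A}\mathbf 1_A$ supported on linearly independent columns. Here $y_{i,A}\ge0$ for $A\ne[n]$. By Cramer's rule, $|y_{i,A}|\le n!\,\|p\|_\infty$. The point $\bar x_i=\sum_Ay_{i,A}\mathbf 1_A$ thus lies strictly inside the box, and $f(\bar x)\le\sum_{i,A}y_{i,A}F_i(A)$. Hence $\bar x$ minimizes $g+f$, and $h^*$ is the value of the linear program.

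Run Algorithm 2, and take a dual solution $(w_1,\dots,w_k)\in\prod_iB(F_i)$ of its last subproblem. By (1.2), the function $\sum_iw_i^\top x_i$ attains its minimum $h^*$ over the domain of $g$ at $\bar x$. The box is inactive there, so $w_1=\dots=w_k$ and $p^\top w_1=h^*$.

Each subproblem is a linear program of polynomial size whose constraint matrix has entries $0,\pm1$. Such a program can be solved, with dual multipliers, in polynomially many operations, regardless of its real objective and right-hand side [23, 8]. ∎

For $k=2$, this is classical weighted polymatroid intersection [15].

## 4. Discussion and conclusions

### 4.1. Complexity lower bound

For general $f$, the geometric constant cannot be removed from a deterministic bound. The following is the standard bisection adversary, with the pyramidal width tracked. A related impossibility result for separation oracles is [9, Proposition 1.1].

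**Proposition 4.1.** Let $n=1$, let $T\ge1$, and let $g$ be the indicator function of $[0,4^T]$. Every deterministic method that makes fewer than $T$ oracle calls fails to return a minimizer on some instance with diameter at most $3\cdot8^T$ and pyramidal width at least $8^{-T}/3$.

*Proof.* Let $x_1,\dots,x_T$ be the queries followed by the output, repeating the output if necessary. Start with $I_0=[0,4^T]$. Let $I_k$ be the first quarter of $I_{k-1}$ if $x_k$ is at least its midpoint, and the last quarter otherwise. Then $\Delta_k:=\operatorname{dist}(x_k,I_k)\ge|I_k|$.

Let $\ell_k$ be the affine function of slope $\pm2^{T-k}$ that is positive at $x_k$ and vanishes at the endpoint of $I_k$ nearest to $x_k$. Answer the $k$-th query with whichever of $\ell_1,\dots,\ell_k$ is largest there. For $j>k$, the zero of $\ell_j$ lies in $I_k$, so

$$
\ell_j(x_k)\le2^{T-j}\cdot2\Delta_k\le\ell_k(x_k).
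$$

All answers are therefore correct for $f=\max\{0,\ell_1,\dots,\ell_T\}$. This function vanishes on $I_T$ and is positive at the output.

Its pieces are integer points with coordinates at most $8^T$ in absolute value, which gives the diameter bound. An integer point not on an integer segment of length $\Lambda\ge1$ has distance at least $1/\Lambda$ from it. In the plane, each distance in (1.3) is a distance from an integer point to another integer point or to such a segment. This gives the width bound. ∎

### 4.2. Comparison with known bounds

The bounds of [13, 20, 24] depend on the accuracy and on regularity constants of the objective. Theorems 2.3 and 3.1 depend on neither. They concern new methods, however, and do not improve the analysis of MPB-FA or FCFW themselves. Indeed, Wolfe's corrective method can take exponentially many steps on general polytopes [7].

Our iteration counts also exclude the cost of solving the subproblems, which depends on $g$. We have not tried to optimize the exponent in Theorem 3.1.

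### Conclusions

With exact subproblem solutions, the number of iterations needed to minimize $g+f$ exactly can be bounded independently of $g$. Given bounds on $D$ and $\gamma$, it is polynomial in $n$ and logarithmic in $D/\gamma$. For Lovász extensions it is polynomial in $n$ alone, and so is the work outside the subproblems. We leave open whether the general bound can also be attained with polynomial work outside the subproblems.
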